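\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vU}{\mathbf{U}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\title{Rate-Optimal Testing and Variable Selection for the ARCH-$m(X)$ Model across the Stationarity Boundary}
\author{Claude}
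\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a significance test for the covariates of the ARCH-$m(X)$ model. The existing test requires $m$ to lie in a fixed spline space and the returns to have a finite fourth moment. Ours is asymptotically standard Normal for H\"older functions of order $s>d/2$, with no moment or stationarity condition on the returns. It attains the minimax separation rate, which we show to be $N_n^{-2s/(4s+d)}$ for an effective sample size $N_n$ determined by the Lyapunov exponent $\gamma$. For positive ARCH coefficients, which may depend on $n$, $N_n$ is of order $\max(\sqrt n,n|\gamma|)$ when $\gamma\le0$ and $\min(\sqrt n,1/\gamma)$ when $\gamma>0$. One statistic covers all regimes and does not use $\gamma$. It follows that, for fixed positive coefficients and a regular innovation density, the relevant covariates can be selected consistently if and only if $\gamma\le0$.
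\end{abstract}

\section{Introduction}

The ARCH model of \citet{Engle} and the GARCH model of \citet{Boll} explain volatility through past returns. When external variables also matter, they are usually added linearly to the variance equation. Inference for such models is developed in \citet{HK} and \citet{FT}, and variable selection in \citet{ZS}.

\citet{ZW} replace the linear term by an unknown function $m$ of $d$ covariates and call the result the ARCH-$m(X)$ model. Their main theorem states that an ANOVA-type statistic for the significance of one covariate is asymptotically Normal. It assumes that $m$ belongs to a spline space of fixed dimension, that $\sqrt n$-consistent estimators are available, and that the returns have a finite fourth moment. For Gaussian ARCH(1), the last condition means $\alpha_1<1/\sqrt3\approx0.58$. The local alternatives they consider shrink more slowly than $n^{-3/10}$, and optimality is not addressed.

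Related work does not remove these restrictions. Significance tests for regression with independent data go back to \citet{FL} and \citet{LV}, and \citet{PCM} attain the minimax rate $n^{-2s/(4s+d)}$ in that setting. The time series test of \citet{SS} assumes regression errors with bounded conditional moments, whereas the conditional variance of a squared ARCH return is typically unbounded. The dynamic coefficients of ARCH and GARCH models can be estimated without stationarity \citep{JR,CN}, but \citet{FZ} show that the intercept of an explosive GARCH(1,1) model cannot be estimated consistently. Since $m$ takes the place of the intercept, inference on $m$ must break down as the coefficients grow.

This paper determines where it breaks down and what can be achieved up to that point. Let $\gamma$ be the top Lyapunov exponent of the ARCH recursion, and put
\begin{equation}\label{eq:N}
N_n=\begin{cases}\max\{\sqrt n,\ n\min(|\gamma|,1)\},&\gamma\le0,\\ \min\{\sqrt n,\ 1/\gamma\},&\gamma>0,\end{cases}
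\qquad\qquad \rho_n=N_n^{-2s/(4s+d)}.
\end{equation}
We give a statistic whose null limit is standard Normal whenever $N_n\to\infty$. It detects all H\"older alternatives at an $L^2$ distance of larger order than $\rho_n$, and no test can do so at a distance of smaller order. If $N_n$ is bounded, no test is consistent. For Gaussian ARCH(1), consistent testing is thus possible exactly when $\alpha_1\le\exp(-E\log z_t^2)\approx3.56$. The rate is $n^{-2s/(4s+d)}$ below this value and $n^{-s/(4s+d)}$ at it. The same thresholds govern variable selection. To our knowledge, the rates at and near $\gamma=0$ are new.

The boundary case is related to the recurrence theory of critical affine recursions \citep{BBE,BPP}, and to inference for null recurrent chains, where the number of regenerations acts as the sample size \citep{KT}. Here the covariates need not be Markov and the model may change with $n$, so we argue directly. The two main steps are to count the times of low volatility uniformly in $\gamma$, and to show that this count is asymptotically independent of the test statistics.

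Section~\ref{sec:test} presents the test and its asymptotic properties, Section~\ref{sec:sel} treats variable selection, and the Appendix contains the remaining proofs. The paper is theoretical, and we make no claim about finite-sample performance.

\section{Nonparametric Hypothesis Test}\label{sec:test}

\subsection{Methodology}

Write $\vx_t=\mathbf X_{t-1}\in[0,1]^d$ and $\vU_t=(\epsilon_{t-1}^2,\ldots,\epsilon_{t-p}^2)^T$. We observe $\vU_1$ and $(\epsilon_t,\vx_t)$, $1\le t\le n$, from
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_tz_t,\qquad \sigma_t^2=\valpha^T\vU_t+m(\vx_t).
\end{equation}
Let $\vA_t$ be the $p\times p$ matrix with first row $z_t^2\valpha^T$, ones on the subdiagonal and zeros elsewhere. With $\ve_1$ the first unit vector,
\begin{equation}\label{eq:rec}
\vU_{t+1}=\vA_t\vU_t+z_t^2m(\vx_t)\ve_1,\qquad \gamma=\lim_{t\to\infty}t^{-1}E\log\|\vA_t\cdots\vA_1\|.
\end{equation}
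For constant $m$, a strictly stationary solution exists if and only if $\gamma<0$ \citep{BP}. Throughout, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean or operator norm.

The hypothesis to be tested is
\[
H_0^\ell:\ m\text{ does not depend on its $\ell$th argument}.
\]
Departures are measured by $\Delta_\ell(m)$, the distance in $L^2([0,1]^d)$ from $m$ to the functions satisfying $H_0^\ell$.

Like \citet{ZW}, we arrange the data in an artificial ANOVA layout. Theirs has the single factor $X_\ell$. Ours has $d$ factors, because an interaction such as $(x_1-\frac12)(x_2-\frac12)$ may have no main effect. The construction uses the smoothness $s$ and a fixed integer $G\ge p$.

\medskip\noindent\emph{Step 1: times of low volatility.}
Among the times $t\le n-G$ with $|\vU_t|\le1$, let $\tau_1$ be the first, and let $\tau_{i+1}$ be the first that exceeds $\tau_i+G$. Call $t_i=\tau_i+G$ the $i$th \emph{probe}, and call it \emph{usable} if $|\vU_{t_i}|\le1$. Put
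\[
\Lambda_n=\sum_{t=1}^{n-G}w(\vU_t),\qquad w(\vu)=(1-|\vu|)_+.
\]
There are at least $\Lambda_n/(G+1)$ probes.

\medskip\noindent\emph{Step 2: the layout.}
Fix an integer $j\ge4$ and let $k=2^j$. Let $b$ be the smallest power of $1/2$ with $D:=b^{-d}\le k/j^2$, and put $L=k/(2D)$, so that $L\asymp j^2$. Partition $[0,1]^d$ into $D$ cells $Q$ with side $b$ and centers $\vx_Q$. Probes $2k+1,\ldots,3k$ form the \emph{training half} of block $j$, and probes $3k+1,\ldots,4k$ form its \emph{test half}. Cut each half into $2L$ consecutive \emph{rounds} of $D$ probes.

Let $t$ be the first usable probe of round $r$ with $\vx_t\in Q$, and set $y_{Qr}=\epsilon_t^2$. Let $\vphi_{Qr}\in\mathbb R^J$ list the monomials of degree less than $s$ in $(\vx_t-\vx_Q)/b$, starting with the constant $1$, followed by the entries of $\vU_t$. If there is no such probe, set $y_{Qr}=0$ and $\vphi_{Qr}=\mathbf 0$. In all cases $\|\vphi_{Qr}\|^2\le J$. In each half, compute backwards in time
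\begin{equation}\label{eq:back}
\hat\vtheta_{Q,2L+1}=\mathbf 0,\qquad
\hat\vtheta_{Qr}=\hat\vtheta_{Q,r+1}+J^{-1}\vphi_{Qr}\big(y_{Qr}-\vphi_{Qr}^T\hat\vtheta_{Q,r+1}\big).
\end{equation}
The numbers $\ve_1^T\hat\vtheta_{Qr}$, $r\le L$, serve as the replicates in cell $Q$. Running the recursion backwards makes the weight of each response predictable. This is the reverse experience replay of \citet{Jain}, which is closely related to the decorrelation method of \citet{Desh}.

\medskip\noindent\emph{Step 3: the training half.}
Let $\bar\vtheta_Q=L^{-1}\sum_{r\le L}\hat\vtheta_{Qr}$ and $\bar\vm=(\ve_1^T\bar\vtheta_Q)_Q\in\mathbb R^D$, and put $h=2^{-\lceil 2j/(4s+d)\rceil}$. Consider the functions on the grid $\{\vx_Q\}$ that are polynomials of degree less than $s$ on each dyadic cube of side $h$ and that sum to zero along every grid line in direction $\ell$. Let $\vP$ be the orthogonal projection of $\mathbb R^D$ onto this space. Define the contrast
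\[
\vg=\vP\bar\vm/\|\vP\bar\vm\|,
\]
or take a fixed unit vector in the range of $\vP$ if $\vP\bar\vm=\mathbf 0$. Learning a direction on one part of the data and testing it on another follows \citet{PCM}.

Let $\hat\valpha$ be the positive part of the last $p$ coordinates of $D^{-1}\sum_Q\bar\vtheta_Q$. Let $\hat m(\vx)$ be the average of $\bar\vm$ over the dyadic cube of side $2^{-\lfloor j/(3d)\rfloor}$ containing $\vx$. Put $\hat\sigma_t^2=\hat\valpha^T\vU_t+\hat m(\vx_t)$. Let $\hat\kappa$ be the average of $(\epsilon_t^2/\hat\sigma_t^2-1)^2$ over the usable training probes.

\medskip\noindent\emph{Step 4: the test half.}
With empty products equal to the identity, define
\[
\Pi^Q_{u,r}=\Big(I-\frac{\vphi_{Qu}\vphi_{Qu}^T}{J}\Big)\cdots\Big(I-\frac{\vphi_{Qr}\vphi_{Qr}^T}{J}\Big),\qquad
a_{Qr}=\frac1J\sum_{u=1}^r\ve_1^T\Pi^Q_{u,r-1}\vphi_{Qr}.
\]
Let $\hat\sigma_{Qr}$ be $\hat\sigma_t$ at the probe that gives $y_{Qr}$, or zero if there is none. Set
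\[
V_r=\sum_{u\le r}\sum_Qg_Q^2a_{Qu}^2\hat\sigma_{Qu}^4,\qquad V^*=\tfrac12L\,(\min\hat m)^2 .
\]
Let $K$ be the first $r\le L$ with $V_r\ge V^*$, and let $K=L$ if there is none. Stopping at a prescribed information level is an idea of \citet{LS}. The statistic of block $j$ is
\[
W_j=(\hat\kappa V^*)^{-1/2}\sum_{r=1}^K\sum_Qg_Q\,\ve_1^T\hat\vtheta_{Qr}.
\]
We set $W_j=0$ if a denominator vanishes or if $j$ is too small for Step 3 to be defined.

\medskip\noindent\emph{Step 5: the choice of block.}
The test rejects for large values of
\begin{equation}\label{eq:T}
T_n^\ell=\sum_{j\ge4}\big(1-|j-j^*|\big)_+^{1/2}\,W_j,\qquad j^*=\log_2\frac{\Lambda_n}{8(G+1)}.
\end{equation}
At most two blocks enter this sum. They satisfy $4k<\Lambda_n/(G+1)$, so all their probes are observed.

\subsection{Asymptotic Results}

We work under the following conditions.

\smallskip
C1: $m\in\mathcal H$, the class of functions $m\ge\underline m$ whose H\"older norm of order $s$ is at most $R$ on each cube of the dyadic partition of side $2^{-j_0}$. Here $s>d/2$, $0<\underline m<R$ and $j_0\ge0$ are fixed.

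C2: The $z_t$ are i.i.d.\ with a fixed law of mean zero and variance one, and are independent of $(\vU_1,\vx_1,\vx_2,\ldots)$. They satisfy $Ez_t^4<\infty$, $E|z_t|^{-a}<\infty$ for some $a>0$, and $P(|z_t|<\delta)>0$ for all $\delta>0$. Also $\vU_1=O_p(1)$.

C3: For every $t\ge1$, the conditional law of $\vx_{t+G}$ given $\vU_1,\vx_1,\ldots,\vx_{t-1}$ has a density on $[0,1]^d$ lying between two fixed positive constants.

C4: Either (a) $\valpha\in[\underline\alpha,\bar\alpha]^p$ for fixed $0<\underline\alpha\le\bar\alpha<\infty$, or (b) $\valpha\in[0,\infty)^p$ is fixed and $\gamma<0$.
\smallskip

The function $m$, the law of the covariates and, in C4(a), the vector $\valpha$ may depend on $n$. The results are therefore uniform in these quantities.

A strictly positive spline with known knots, as in \citet{ZW}, satisfies C1 for every $s$ once the knots are moved to dyadic points by a piecewise linear change of each coordinate. Their fourth moment condition forces $\sum_i\alpha_i<1$, which implies C4(b). We add two things that they do not assume. The first is the pair of conditions on $z_t$ near zero, which hold for Normal, Laplace and Student laws. The second is the restriction on serial dependence in C3. It covers i.i.d.\ covariates and Markov chains whose densities or transition densities are bounded above and away from zero. It requires neither stationarity nor a smooth density.

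\begin{theorem}\label{thm.null}
Suppose that C1--C4 hold and $N_n\to\infty$. Under $H_0^\ell$,
\[
T_n^\ell\dkonv N(0,1).
\]
\end{theorem}

The condition $N_n\to\infty$ is equivalent to $\limsup_n\gamma\le0$. It includes the boundary $\gamma=0$ and all mildly explosive sequences. The next result gives the power.

\begin{theorem}\label{thm.power}
Suppose that C2--C4 hold and $N_n\to\infty$.
\begin{enumerate}
\item If $m\in\mathcal H$ and $\Delta_\ell(m)/\rho_n\to\infty$, then $P(T_n^\ell>y_n)\to1$ for every sequence $y_n=o(\Delta_\ell(m)/\rho_n)$.
\item Let $m=m_0+\delta_n\tilde m$, where $m_0\in\mathcal H$ satisfies $H_0^\ell$ and $\tilde m$ is a fixed continuous function with $\Delta_\ell(\tilde m)>0$. If $N_n^{-(4s-d)/(8s+2d)}\le\delta_n\le(\log N_n)^{-2}$, then $T_n^\ell\pkonv\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the spline model of \citet{ZW}, $N_n\asymp n$ and $s$ may be chosen freely. With $s\ge d$, part 2 gives power tending to one against their local alternatives, in every continuous direction that depends on $X_\ell$. Taking $s$ large brings the exponent arbitrarily close to $1/2$.
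\end{remark}

The lower bounds use one more condition. Its first part holds for Normal, Laplace and Student densities.

\smallskip
C5: Let $f_y$ be the density of $\sqrt y\,z_t$ and $f=f_1$. The divergence $\mathrm{KL}(f_y\|f)$ is bounded on compact subsets of $(0,\infty)$. For some $S\in L^2(f)$, $f_y=f\{1+(y-1)S+r_y\}$ with $\|r_y\|_{L^2(f)}=O((y-1)^2)$ as $y\to1$. Moreover, $\vx_t$ has a uniformly bounded conditional density given $\vU_1,\vx_1,\ldots,\vx_{t-1}$.

\begin{theorem}\label{thm.lower}
Suppose that C2--C5 hold. Let $\psi_n\in[0,1]$ be arbitrary tests, which may use $\valpha$ and the laws of the innovations and covariates.
\begin{enumerate}
\item If $N_n\to\infty$ and $0<\delta_n=o(\rho_n)$, then for every constant function $m_*\in(\underline m,R)$,
\[
\inf\{E_m\psi_n:\ m\in\mathcal H,\ \min_{\ell}\Delta_\ell(m)\ge\delta_n\}\le E_{m_*}\psi_n+o(1).
\]
\item If $N_n=O(1)$, there is $c>0$ such that $E_m\psi_n+E_{m'}(1-\psi_n)\ge c$ for all $n$ and all $m,m'\in\mathcal H$.
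\end{enumerate}
\end{theorem}

Theorems \ref{thm.null}--\ref{thm.lower}, proved in the Appendix, show that $\rho_n$ is the minimax separation rate and that $T_n^\ell$ attains it. Part 2 of Theorem~\ref{thm.lower} is the counterpart of the result of \citet{FZ} on the intercept.

\begin{remark}
If rejection also requires $\Lambda_n\ge\log n$, the asymptotic level is controlled with no condition on $N_n$. Indeed, $\Lambda_n=O_p(1)$ along subsequences with bounded $N_n$, by Lemma~\ref{lem.size} below. We do not treat $s\le d/2$, adaptation to unknown $s$, or vanishing ARCH coefficients when $\gamma\ge0$.
\end{remark}

\section{Test-Based Variable Selection}\label{sec:sel}

Let $I_0=\{\ell:\Delta_\ell(m)>0\}$, $d_0=|I_0|$ and $\Delta_{\min}=\min_{\ell\in I_0}\Delta_\ell(m)$, with $\min\emptyset=\infty$. As in \citet{ZW}, we apply the rule of \citet{BY}, now to the $p$-values $\pi_\ell=1-\Phi(T_n^\ell)$. For a level $q_n\in(0,1)$, put $q_n'=q_n/(d\sum_{i\le d}i^{-1})$. Let $\hat d$ be the largest $i$ such that the $i$th smallest $p$-value is at most $iq_n'$, or zero if there is none. The selected set $\hat I$ consists of the indices of the $\hat d$ smallest $p$-values.

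\begin{theorem}\label{thm.select}
Suppose that C1--C4 hold.
\begin{enumerate}
\item If $N_n\to\infty$ and $q_n=q$, the false discovery rate is at most $q(d-d_0)/d+o(1)$.
\item If $N_n\to\infty$, $q_n\to0$ and $\log(1/q_n)=o(\Delta_{\min}^2/\rho_n^2)$, then $P(\hat I=I_0)\to1$.
\item Assume also C5. If $N_n\to\infty$ and $0<\delta_n=o(\rho_n)$, no selection rule is consistent uniformly over $\{m\in\mathcal H:\Delta_{\min}\ge\delta_n\}$. If $N_n=O(1)$, no rule is consistent at two functions with different sets $I_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ell$ is selected and $(i-1)q_n'<\pi_\ell\le iq_n'$, then $\hat d\ge i$. The false discovery rate is therefore at most
\[
\sum_{\ell\notin I_0}\sum_{i\le d}i^{-1}P\{(i-1)q_n'<\pi_\ell\le iq_n'\}.
\]
For fixed $q$, each probability tends to $q_n'$ by Theorem~\ref{thm.null}. This proves part 1.

An index is selected if $\pi_\ell\le q_n'$, and is not selected if $\pi_\ell>q_n$. For $\ell\notin I_0$, Theorem~\ref{thm.null} gives $P(\pi_\ell\le q_n)\to0$. For $\ell\in I_0$, apply Theorem~\ref{thm.power} with $y_n=\{2\log(1/q_n')\}^{1/2}$ and use $1-\Phi(y_n)\le q_n'$. This proves part 2.

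For part 3, apply Theorem~\ref{thm.lower} to the test that rejects when the rule selects a given index.
\end{proof}

Levels $q_n$ as in part 2 exist whenever $\Delta_{\min}/\rho_n\to\infty$. For fixed $m$ and $\gamma\le0$ one may take $q_n=1/n$. Hence, under C2--C5 with fixed positive ARCH coefficients, a rule that is consistent at every $m\in\mathcal H$ exists if and only if $\gamma\le0$.

\section{Appendix}

Since $\vU_1=O_p(1)$ and the arguments apply to arbitrary sequences of models, we condition on $\vU_1$ and treat it as bounded and nonrandom. The positive constants $c,C$ do not depend on $n$ or $j$ and may change from line to line. We use the filtrations
\[
\mathcal G_t=\sigma(\vx_u,z_u:u\le t),\qquad \mathcal F_t=\sigma(\text{all covariates},\ z_1,\ldots,z_t),
\]
and write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. Put $\kappa=\mathrm{Var}(z_t^2)>0$ and $\eta_t=(z_t^2-1)/\sqrt\kappa$.

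\subsection{The effective sample size}

\begin{lemma}\label{lem.size}
Assume C2, C4 and $c\le m\le C$. The following hold conditionally on the covariates, uniformly in their values.
\begin{enumerate}
\item[a)] $E\sum_{t\le n}(1+|\vU_t|)^{-2}\le CN_n$. In particular, $E\Lambda_n\le CN_n$.
\item[b)] If $N_n\to\infty$, then $N_n/\Lambda_n=O_p(1)$.
\item[c)] Let $\vU_t^{\vu}$, $t\ge t_0$, solve \eqref{eq:rec} with $\vU_{t_0}^{\vu}=\vu\ge\mathbf 0$. Then $\sum_{t=t_0}^nE|w(\vU_t^{\vu})-w(\vU_t^{\mathbf 0})|\le C(1+|\vu|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_t=m(\vx_t)$, and set $m_t=m_n$ for $t>n$. For b) it suffices to show that for each $\varepsilon>0$ there are $M,\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:visits}
P\big(|\vU_t|\le M\text{ for at least $\delta N_n$ times }t\le n/2\big)\ge1-\varepsilon .
\end{equation}
Indeed, by C2, a visit to $\{|\vu|\le M\}$ at time $t$ is followed by $|\vU_{t+p}|\le1/2$ with conditional probability at least $c(M)>0$. If we keep every $p$th visit, the indicators of these events dominate i.i.d.\ Bernoulli variables, and the law of large numbers gives b).

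\medskip\noindent\emph{The case C4(b).}
Here $N_n\asymp n$, so a) is trivial. Choose $r$ with $E\log\|\vA_r\cdots\vA_1\|<0$. Since $(x^\theta-1)/\theta\downarrow\log x$ as $\theta\downarrow0$, we have $E\|\vA_r\cdots\vA_1\|^\theta<1$ for some $\theta\in(0,1)$. Hence $E\|\vA_t\cdots\vA_1\|^\theta\le Ce^{-ct}$, and iterating \eqref{eq:rec} gives $\sup_tE|\vU_t|^\theta\le C$. The expected proportion of times with $|\vU_t|>M$ is thus at most $CM^{-\theta}$, which gives \eqref{eq:visits}. Part c) follows from $|w(\vU_t^{\vu})-w(\vU_t^{\mathbf 0})|\le|\vA_{t-1}\cdots\vA_{t_0}\vu|^\theta$.

\medskip\noindent\emph{A decomposition under C4(a).}
We center the logarithm of the norm by a dual stationary measure, as \citet{BQ} do for linear groups. Let
\[
\mathcal C=\{\vv\ge\mathbf 0:\ |\vv|=1,\ v_{i+1}\le(\bar\alpha/\underline\alpha)v_i\text{ for }i<p\}.
\]
This set is compact, and $v_1\ge c$ on it. With $v_{p+1}=0$ we have $(\vA_t^T\vv)_i=z_t^2\alpha_iv_1+v_{i+1}$. So $\vv\mapsto\vA_t^T\vv/|\vA_t^T\vv|$ is almost surely a continuous map of $\mathcal C$ into itself. The resulting Feller chain on a compact set has an invariant law $\nu$. By invariance,
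\[
\int\log\min_iv_i\,d\nu\ge E\log\{cz_t^2/(1+z_t^2)\}\ge-C .
\]
For nonzero $\vu\ge\mathbf 0$, the function $F(\vu)=\int\log(\vv^T\vu)\,\nu(d\vv)$ therefore satisfies
\begin{equation}\label{eq:F}
\log|\vu|-C\le F(\vu)\le\log|\vu| .
\end{equation}
Invariance also gives $EF(\vA_t\vu)=F(\vu)+\gamma'$, where $\gamma'=\int E\log|\vA_t^T\vv|\,d\nu$. Iterating from $\vu=(1,\ldots,1)^T$ and using \eqref{eq:F} shows that $\gamma'=\gamma$.

For $t\ge2$ we have $|\vU_t|\ge cz_{t-1}^2$. Put $H_t=F(\vU_t)$. Then
\begin{equation}\label{eq:dec}
H_{t+1}=H_t+\gamma+\xi_t+\lambda_t,
\end{equation}
where
\[
\xi_t=F(\vA_t\vU_t)-F(\vU_t)-\gamma,\qquad
\lambda_t=\int\log\Big(1+\frac{v_1z_t^2m_t}{\vv^T\vA_t\vU_t}\Big)\nu(d\vv).
\]
For $\vv\in\mathcal C$ we have $cz_t^2|\vu|\le\vv^T\vA_t\vu\le|\vA_t\vu|\le C(1+z_t^2)|\vu|$. It follows that $|\gamma|\le C$ and
\begin{equation}\label{eq:inc}
E_{t-1}\xi_t=0,\qquad|\xi_t|\le C+|\log z_t^2|,\qquad0\le\lambda_t\le\log(1+C/|\vU_t|)\le Ce^{-H_t}.
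\end{equation}
Let $\mathcal E_t$ be the event that $z_t^2$ lies in a fixed compact subinterval of $(0,\infty)$ of positive probability. On $\mathcal E_t$ we have $|\xi_t|\le C$ and $\lambda_t\ge c/(1+|\vU_t|)$.

As a function of $z_t^2\in(0,1]$, $\xi_t$ has derivative $\int v_1\valpha^T\vU_t/(\vv^T\vA_t\vU_t)\,d\nu\ge c$. By C2, $z_t^2$ gives positive mass to two disjoint closed subintervals of $(0,1]$. Hence
\begin{equation}\label{eq:spread}
P_{t-1}(|\xi_t-y|\ge c)\ge c\quad\text{for every }y\in\mathbb R .
\end{equation}
Finally, fix $\vartheta\in(0,1/2)$ with $E\exp(3\vartheta|\log z_t^2|)<\infty$.

\medskip\noindent\emph{Proof of a).}
We claim that $E_{t-1}(H_t+\xi_t+\lambda_t)_+^2\le(H_t)_+^2+C$. For $H_t\ge0$ this follows from \eqref{eq:inc}, because $H_te^{-H_t}$ is bounded. For $H_t<0$, $|\vU_t|$ is bounded, so $H_{t+1}-\gamma\le C+\log(1+z_t^2)$. By Minkowski's inequality and induction, $\{E(H_{n+1})_+^2\}^{1/2}\le n\gamma_++C\sqrt n$. Summing \eqref{eq:dec} now gives
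\[
c\sum_{t=2}^nE\frac1{1+|\vU_t|}\le\sum_{t=2}^nE\lambda_t=EH_{n+1}-EH_2-(n-1)\gamma\le n(-\gamma)_++C\sqrt n .
\]

It remains to prove the bound $C/\gamma$ for $\gamma>0$. For $0<\theta\le\vartheta$, \eqref{eq:inc} gives $E_{t-1}e^{-\theta\xi_t}\le1+C\theta^2$. So $E_{t-1}e^{-\theta(\gamma+\xi_t)}\le1$ for $\theta=c_1\gamma$ with $c_1$ small. Using the lower bound for $\lambda_t$ on $\mathcal E_t$, we get
\[
E_{t-1}e^{-\theta H_{t+1}}\le e^{-\theta H_t}\Big(1-\frac{c\theta}{1+|\vU_t|}\Big)\le e^{-\theta H_t}-\frac{c\theta}{(1+|\vU_t|)^2}.
\]
Sum over $t$ and use $Ee^{-\theta H_2}\le C$.

\medskip\noindent\emph{Proof of b).}
Here $\gamma_+\to0$. Put $Y_t=(H_t-e^{-\vartheta H_t})_+$. We use the elementary inequality
\begin{equation}\label{eq:exp}
e^{-y}\ge1-y+c\min(y^2,1).
\end{equation}
With \eqref{eq:spread}, it gives $E_{t-1}e^{-\vartheta\xi_t}\ge1+c$. The negative part of $x-e^{-\vartheta x}$ is at most $Ce^{-2\vartheta x}$. Hence there is a constant $x_0\ge2$ such that, for large $n$ and $H_t=x\ge x_0$,
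\begin{equation}\label{eq:drift}
E_{t-1}Y_{t+1}-Y_t\le\gamma+Ce^{-x}+Ce^{-2\vartheta x}-e^{-\vartheta x}\big\{E_{t-1}e^{-\vartheta(\gamma+\xi_t+\lambda_t)}-1\big\}\le\gamma .
\end{equation}
The map $x\mapsto x-e^{-\vartheta x}$ has slope at least one, $Y_t\ge1$, and $\lambda_t\le Ce^{-x_0}$. After enlarging $x_0$, \eqref{eq:spread} therefore gives $P_{t-1}(|Y_{t+1}-Y_t|\ge c)\ge c$ when $H_t\ge x_0$.

Start from a state with $Y=y$, and let $T\le\infty$ be the number of steps until $H<x_0$. We show that
\begin{equation}\label{eq:return}
E\min(T,n)\le Cy\,n/N_n .
\end{equation}
If $\gamma\le-n^{-1/2}$, then \eqref{eq:drift} and optional stopping give $ET\le y/|\gamma|$, as required.

Otherwise take $\theta=C_1\gamma_++n^{-1/2}$ with $C_1$ large, so that $\theta\le C/N_n\to0$. By \eqref{eq:exp} and \eqref{eq:drift}, when $H_t\ge x_0$,
\[
E_{t-1}e^{-\theta(Y_{t+1}-Y_t)}\ge1-\theta\gamma+2c\theta^2\ge1+c\theta^2 .
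\]
Counting time from the start, $(1+c\theta^2)^{-t}e^{-\theta Y_t}$ stopped at $T$ is a bounded submartingale. Thus $E(1+c\theta^2)^{-T}\ge e^{-\theta y}\ge1-\theta y$. Since $\theta^2\ge1/n$, we have $\min(T,n)/n\le C\{1-(1+c\theta^2)^{-T}\}$. This proves \eqref{eq:return}.

Choose $M\ge|\vU_1|$ so large that $H_t<x_0$ implies $|\vU_t|\le M$. Let $1=s_0<s_1<\cdots$ be the times with $|\vU_t|\le M$. One step after such a time, $Y$ has bounded conditional mean. By \eqref{eq:return}, $E\{\min(s_{i+1}-s_i,n);\,s_i<\infty\}\le Cn/N_n$. Markov's inequality gives $P(s_i>n/2)\le Ci/N_n$, and \eqref{eq:visits} follows.

\medskip\noindent\emph{Proof of c).}
We have $\vU_t^{\vu}\ge\vU_t^{\mathbf 0}$ coordinatewise. For $t>t_0$ this gives $F(\vU_t^{\vu})\ge F(\vU_t^{\mathbf 0})$ and $\lambda_t^{\vu}\le\lambda_t^{\mathbf 0}$. Subtracting the two versions of \eqref{eq:dec}, we obtain
\[
\sum_{t>t_0}E(\lambda_t^{\mathbf 0}-\lambda_t^{\vu})\le E\{F(\vU^{\vu}_{t_0+1})-F(\vU^{\mathbf 0}_{t_0+1})\}\le C+\log(1+|\vu|).
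\]
Put $x=\vv^T\vA_t\vU_t^{\mathbf 0}$, $y=\vv^T\vA_t(\vU_t^{\vu}-\vU_t^{\mathbf 0})$ and $a=v_1z_t^2m_t$. On $\mathcal E_t\cap\{|\vU_t^{\mathbf 0}|\le1\}$ we have $x\le C$, $c\le a\le C$ and $y\ge c|\vU_t^{\vu}-\vU_t^{\mathbf 0}|$. On this event,
\[
\lambda_t^{\mathbf 0}-\lambda_t^{\vu}=\int\!\!\int_x^{x+y}\frac{a\,dr}{r(r+a)}\,d\nu\ge c\min(1,|\vU_t^{\vu}-\vU_t^{\mathbf 0}|)\ge c\,|w(\vU_t^{\vu})-w(\vU_t^{\mathbf 0})| .
\]
Both values of $w$ vanish when $|\vU_t^{\mathbf 0}|>1$, and $\mathcal E_t$ is independent of $\mathcal F_{t-1}$. Taking expectations and summing proves c).
\end{proof}

\subsection{The statistic of one block}

To define every block, continue the model after time $n$ with new innovations and i.i.d.\ uniform covariates. Reset $\vU_t$ to $\mathbf 0$ at the times $n+1+i(G+1)$, $i\ge0$, and append these times to the sequence $(\tau_i)$. This does not change $T_n^\ell$.

In this subsection C2--C4 hold and $j\to\infty$. We assume that $\sup|m-m^\circ|\le e_n$ for some $m^\circ\in\mathcal H$, with $j^2e_n\to0$. Except in part 2 of Theorem~\ref{thm.power}, $m^\circ=m$ and $e_n=0$. Put $\zeta=b^s+e_n$ and $\vm=(m^\circ(\vx_Q))_Q$. Since $s>d/2$,
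\begin{equation}\label{eq:bias}
\sqrt k\,b^s\to0 .
\end{equation}
Let $\vtheta_Q$ list the Taylor coefficients of $m^\circ$ at $\vx_Q$, in the variable $(\vx-\vx_Q)/b$, followed by $\valpha$. Then
\[
y_{Qr}=\vphi_{Qr}^T\vtheta_Q+v_{Qr}+O(\zeta),
\]
where $v_{Qr}=\sqrt\kappa\,\sigma_t^2\eta_t$ at the corresponding probe, and $v_{Qr}=0$ if there is none. At usable probes, $c\le\sigma_t^2\le C$. For either half of the block and $1\le i\le L$, define
\[
B_{Qr}=\sum_{u\le r}\|\Pi^Q_{u,r-1}\|,\qquad
\va_{Qr}(i)=\frac1J\sum_{u\le\min(i,r)}\Pi^Q_{u,r-1}\vphi_{Qr}.
\]
Note that $\|\va_{Qr}(i)\|\le B_{Qr}$.

\begin{lemma}\label{lem.cell}
For either half, a) and b) hold conditionally on $\mathcal G_t$ at the last probe $t$ before that half.
\begin{enumerate}
\item[a)] $E\|\Pi^Q_{u,r}\|^4\le Ce^{-c(r-u)}$ and $EB_{Qr}^4\le C$.
\item[b)] For $1\le i\le L$,
\[
\sum_{r\le i}(\hat\vtheta_{Qr}-\vtheta_Q)=\sum_{r\le2L}\va_{Qr}(i)v_{Qr}+\vR_Q(i),\qquad E\max_{i\le L}\|\vR_Q(i)\|^2\le CL^2\zeta^2 .
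\]
The sums on the right have mean zero and second moment at most $CL$, and are uncorrelated across cells.
\item[c)] $|\hat\valpha-\valpha|+\sup|\hat m-m|+|\hat\kappa-\kappa|\pkonv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Fix a probe $t_i$, and condition on $\mathcal F_{\tau_i-1}$. Choose $\delta>0$ so small that the event $\mathcal S=\{z_t^2\le\delta\text{ for }\tau_i\le t<t_i\}$ forces $|\vU_{t_i}|\le1$. This event has probability at least $c$. Given $\mathcal S$, these $z_t^2$ are i.i.d.\ with some mean $\bar z$ and, by C2, positive variance.

Given $\mathcal S$, the $G$ variables $\epsilon_t^2-\bar z\sigma_t^2$, $\tau_i\le t<t_i$, are uncorrelated with variances at least $c$. They are obtained from $(\epsilon_t^2)_{\tau_i\le t<t_i}$ by an affine map with bounded linear part. Since $G\ge p$, it follows that $\mathrm{Cov}(\vU_{t_i}\mid\mathcal S)\succeq cI$. As $\vU_{t_i}$ is bounded on $\mathcal S$,
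\[
E\{(y+\vv^T\vU_{t_i})^2\mid\mathcal S\}\ge c(y^2+\|\vv\|^2)\qquad\text{for all }y\in\mathbb R,\ \vv\in\mathbb R^p.
\]
Take $y$ to be a polynomial in $(\vx_{t_i}-\vx_Q)/b$, and integrate over $\vx_{t_i}\in Q$ using C3. For the feature vector $\vphi$ of this probe and every $\vv\in\mathbb R^J$, we obtain
\[
E\big\{(\vv^T\vphi)^2;\ t_i\text{ usable},\ \vx_{t_i}\in Q\ \big|\ \mathcal G_{\tau_i-1}\big\}\ge c\|\vv\|^2/D .
\]
By C3, the first $l$ probes of a round all miss $Q$ with conditional probability at least $1-Cl/D$. Conditionally on the past before round $r$, we therefore have
\[
E(\vv^T\vphi_{Qr})^2\ge\frac{c\|\vv\|^2}{D}\sum_{l=0}^{D-1}(1-Cl/D)_+\ge c\|\vv\|^2 .
\]
Also, $\|\vphi_{Qr}\|^2\le J$ gives
\begin{equation}\label{eq:pyth}
\|\vv^T(I-\vphi_{Qr}\vphi_{Qr}^T/J)\|^2\le\|\vv\|^2-(\vv^T\vphi_{Qr})^2/J .
\end{equation}
By iteration, each row of $\Pi^Q_{u,r}$ has expected squared norm at most $(1-c)^{r-u+1}$. Since $\|\Pi^Q_{u,r}\|\le1$, the first bound follows. The second follows by Minkowski's inequality.

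b) Solving \eqref{eq:back} gives
\[
\hat\vtheta_{Qu}-\vtheta_Q=-\Pi^Q_{u,2L}\vtheta_Q+\frac1J\sum_{r=u}^{2L}\Pi^Q_{u,r-1}\vphi_{Qr}\,(y_{Qr}-\vphi_{Qr}^T\vtheta_Q).
\]
Summing over $u\le i$ yields the decomposition, with
\begin{equation}\label{eq:R}
\|\vR_Q(i)\|\le C\zeta\sum_{r\le2L}B_{Qr}+C\sum_{u\le L}\|\Pi^Q_{u,2L}\| .
\end{equation}
The last sum has $L^2$ norm at most $Ce^{-cL}$, which is smaller than any power of $1/k$ because $L\asymp j^2$. Part a) now gives the bound on $\vR_Q$. The coefficient of each $\eta_t$ is $\mathcal F_{t-1}$-measurable, and different cells use different times. The remaining claims follow from the orthogonality of martingale differences.

c) By \eqref{eq:R} and $B_{Qr}\le2L$, we have $\max_Q\|\vR_Q(L)\|/L\le CL\zeta+o_p(1)=o_p(1)$. By b), the martingale part of an average of $\bar\vtheta_Q-\vtheta_Q$ over $D'$ cells has second moment at most $C/(LD')$. Taking $D'=D$ proves the claim for $\hat\valpha$.

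The estimator $\hat m$ uses at most $k^{1/3}$ cubes, each with $LD'\ge k^{2/3}/2$. Chebyshev's inequality and a union bound show that the martingale parts are uniformly $o_p(1)$. The oscillation of $m^\circ$ on these cubes tends to zero, so $\sup|\hat m-m|\pkonv0$.

Hence $\hat\sigma_t/\sigma_t\pkonv1$ uniformly over usable probes. Whether $t$ is a usable probe is determined by $\mathcal F_{t-1}$. The innovations at the usable training probes are therefore an initial segment of an i.i.d.\ sequence. Its length tends to infinity in probability, since each probe is usable with conditional probability at least $c$. The strong law for $z_t^2$ and $z_t^4$ gives $\hat\kappa\pkonv\kappa$.
\end{proof}

\begin{lemma}\label{lem.block}
We have $L/K=O_p(1)$ and
\[
W_j=\frac{K\,\vg^T\vm}{(\hat\kappa V^*)^{1/2}}+\sum_t\beta_t\eta_t+O_p(\sqrt k\,\zeta).
\]
The coefficients $\beta_t$ are $\mathcal F_{t-1}$-measurable, vanish outside the usable probes of the test half, and satisfy $\sum_t\beta_t^2\pkonv1$ and $\max_t|\beta_t|\pkonv0$.
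\end{lemma}

\begin{proof}
By Lemma~\ref{lem.cell}c), with probability tending to one, $\hat\kappa$, $\min\hat m$, $V^*/L$ and the values of $\hat\sigma_t^2$ at usable probes all lie in $[c,C]$. Apply Lemma~\ref{lem.cell}b) with $i=K$. At the probe $t$ that gives $y_{Qr}$, put
\[
\beta_t=g_Q\,\ve_1^T\va_{Qr}(K)\,\sigma_t^2\,\{\kappa/(\hat\kappa V^*)\}^{1/2},
\]
and put $\beta_t=0$ elsewhere or if this is undefined. The value $\min(K,r)$ is determined before round $r$, so $\beta_t$ is $\mathcal F_{t-1}$-measurable. The remainder is $O_p(L^{-1/2}\sum_Q|g_Q|L\zeta)=O_p(\sqrt{DL}\,\zeta)$, as stated.

We next show that $V_r$ reaches $V^*$. Since $\vphi_{Qr}=\vphi_{Qr}\vphi_{Qr}^T\ve_1$, telescoping gives
\[
\sum_{r\le L}a_{Qr}=\sum_{u\le L}\big(1-\ve_1^T\Pi^Q_{u,L}\ve_1\big)\ge L-B_{Q,L+1}.
\]
By the Cauchy--Schwarz inequality, $\sum_{r\le L}a_{Qr}^2\ge L-2B_{Q,L+1}$. Thus $V_L\ge(\min\hat m)^2\{L-O_p(1)\}>V^*$ with probability tending to one.

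Put $\Gamma_r=\sum_Qg_Q^2B_{Qr}^2$. Jensen's inequality and Lemma~\ref{lem.cell}a) give $E\Gamma_r^2\le C$, so $\max_{r\le2L}\Gamma_r=O_p(\sqrt L)$. It follows that $\max_t\beta_t^2=O_p(L^{-1/2})$ and $V_K-V^*=O_p(\sqrt L)$. Since $\ve_1^T\va_{Qr}(K)=a_{Qr}$ for $r\le K$, these rounds contribute $1+o_p(1)$ to $\sum_t\beta_t^2$.

For $r\ge K$, apply \eqref{eq:pyth} with $\vv^T=\ve_1^T\sum_{u\le K}\Pi^Q_{u,r-1}$ and telescope. This gives $\sum_{r\ge K}\{\ve_1^T\va_{Qr}(K)\}^2\le B_{QK}^2$. So the later rounds contribute $O_p(\Gamma_K/L)=o_p(1)$.

Finally, $E\sum_{r\le\delta L}\Gamma_r\le C\delta L$ for $\delta\in(0,1)$. By Markov's inequality, $P(K\le\delta L)\le C\delta+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.null}}

\begin{proof}
Let $j_n=\lfloor\log_2N_n\rfloor$ and $k_n=2^{j_n}$. By Lemma~\ref{lem.size}, $j^*-j_n=O_p(1)$. This difference need not converge to a constant. We therefore prove that the block statistics are asymptotically independent of $\Lambda_n/k_n$.

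Under $H_0^\ell$, $\vm$ is constant along grid lines in direction $\ell$, so $\vg^T\vm=0$. Fix finitely many real numbers $u_i$, $i\in\mathbb Z$, and put $v=\sum_iu_i^2$. Different blocks use different probes. Lemma~\ref{lem.block} and \eqref{eq:bias} therefore give
\[
W:=\sum_iu_iW_{j_n+i}=\sum_t\beta_t\eta_t+o_p(1),\qquad\sum_t\beta_t^2\pkonv v,\qquad\max_t|\beta_t|\pkonv0 .
\]
The $\beta_t$ are predictable. At most $Ck_n$ of them are nonzero, all at times with $|\vU_t|\le1$ and before a nonrandom time. Choose $\varepsilon_n\to0$ slowly, and set $\beta_t=0$ from the first time at which $|\beta_t|>\varepsilon_n$ or $\sum_{u\le t}\beta_u^2>v+1$. This preserves predictability, and changes nothing with probability tending to one.

Let $\varphi$ be the characteristic function of $\eta_t$. The products
\[
Z_t=\prod_{u\le t}e^{\mathrm i\beta_u\eta_u}/\varphi(\beta_u)
\]
form a uniformly bounded martingale with $Z_0=1$ and $E_{t-1}|Z_t-Z_{t-1}|^2\le C\beta_t^2$. Since $\log\varphi(\beta)=-\beta^2/2+o(\beta^2)$, its final value satisfies $Z_\infty-e^{\mathrm iW+v/2}\to0$ in $L^1$.

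Fix $y\in\mathbb R$, and put $\Psi=\exp(\mathrm iy\Lambda_n/k_n)$ and $\Psi_t=E_t\Psi$. The increments $\Psi_t-\Psi_{t-1}$ vanish for $t\ge n-G$. For smaller $t$, $z_t$ affects $\Lambda_n$ only through $\vU_{t+1}$. Hence $\Psi_t=\chi_t(\vU_{t+1})$ for an $\mathcal F_{t-1}$-measurable function $\chi_t$, and Lemma~\ref{lem.size}c) gives
\[
|\chi_t(\vu)-\chi_t(\mathbf 0)|\le C(1+|\vu|)/k_n .
\]
When $|\vU_t|\le1$ we have $|\vU_{t+1}|\le C(1+z_t^2)$, and so $E_{t-1}|\Psi_t-\Psi_{t-1}|^2\le Ck_n^{-2}$. By the Cauchy--Schwarz inequality,
\[
|E(\Psi Z_\infty)-E\Psi|=\Big|\sum_tE(\Psi_t-\Psi_{t-1})(Z_t-Z_{t-1})\Big|\le\frac C{k_n}E\sum_t|\beta_t|\le\frac C{\sqrt{k_n}} .
\]
Thus $E(\Psi e^{\mathrm iW})-e^{-v/2}E\Psi\to0$.

Take any subsequence along which $j^*-j_n$ converges in law, to $Y$ say. We have shown that the variables $W_{j_n+i}$ converge jointly with it to i.i.d.\ standard Normal variables $W_i'$ that are independent of $Y$. By \eqref{eq:T} and the continuous mapping theorem,
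\[
T_n^\ell\dkonv\sum_{i\in\mathbb Z}(1-|i-Y|)_+^{1/2}\,W_i' .
\]
The squared weights sum to one for every value of $Y$, so the limit is $N(0,1)$. By tightness, the whole sequence has this limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm.power}}

\begin{proof}
We have $j^*-j_n=O_p(1)$. With probability tending to one, the weights in \eqref{eq:T} are nonnegative and sum to at least one. It therefore suffices to prove each claim for $W_j$ with $j-j_n$ fixed. Then $k\asymp N_n$, $h^s\asymp\rho_n$, $\sqrt k\,h^s\asymp h^{-d/4}$ and $h/b\to\infty$.

In part 1, take $m^\circ=m$. In part 2, choose smooth functions $\tilde m_n\to\tilde m$ uniformly, with H\"older norms at most $1/\delta_n$, and take $m^\circ=m_0+\delta_n\tilde m_n$. Then $e_n=o(\delta_n)$, $j^2e_n\to0$ and $\Delta_\ell(m^\circ)\asymp\delta_n$. For large $n$, $m^\circ$ satisfies C1 with $\underline m/2$ and $R+1$ in place of $\underline m$ and $R$. In both parts, $\Delta:=\Delta_\ell(m^\circ)$ satisfies $\Delta/h^s\to\infty$.

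Let $m_h$ be the piecewise Taylor polynomial of $m^\circ$ on the cubes of side $h$, so that $\sup|m^\circ-m_h|\le Ch^s$. On the grid, $\vP m_h$ equals $m_h$ minus its average along the grid line in direction $\ell$. This is the restriction of a piecewise polynomial that differs from $m_h$ by a function free of $x_\ell$. Its $L^2$ norm is therefore at least $\Delta_\ell(m_h)\ge\Delta-Ch^s$. Since $h/b\to\infty$ and the degree is bounded, its mean square on the grid is eventually at least half its squared $L^2$ norm. Consequently
\[
\vmu=\sqrt L\,\vP\vm\qquad\text{satisfies}\qquad x:=\|\vmu\|\ge c\sqrt k\,\Delta\to\infty .
\]

By Lemma~\ref{lem.cell}b), $\sqrt L\,\vP\bar\vm=\vmu+\vP\mathbf n+\mathbf r$. Here $\|\mathbf r\|=O_p(\sqrt k\,\zeta)=o_p(x)$, and $\mathbf n$ has uncorrelated coordinates with mean zero and bounded variance. Since $\vP$ has rank at most $Ch^{-d}$, we have $\|\vP\mathbf n\|=O_p(h^{-d/2})$ and $\vmu^T\vP\mathbf n=O_p(x)$. Hence
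\[
\sqrt L\,\vg^T\vm=\frac{\vmu^T(\vmu+\vP\mathbf n+\mathbf r)}{\|\vmu+\vP\mathbf n+\mathbf r\|}=\frac{x^2\{1+o_p(1)\}}{O_p(x+h^{-d/2})} .
\]
As $L/K=O_p(1)$, the first term in Lemma~\ref{lem.block} is positive with probability tending to one, and its reciprocal is
\begin{equation}\label{eq:recip}
O_p\big(x^{-1}+h^{-d/2}x^{-2}\big).
\end{equation}
The martingale term in that lemma is $O_p(1)$.

In part 1, $x\ge ch^{-d/4}\Delta/\rho_n$. So \eqref{eq:recip} is $O_p(\rho_n/\Delta)$, while the remainder in Lemma~\ref{lem.block} is $o_p(1)$. In part 2, the lower bound on $\delta_n$ gives $x\ge ch^{-d/2}$. So \eqref{eq:recip} is $O_p(1/x)$, while the remainder is $o_p(x)$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}

\begin{proof}
\emph{Part 1.} We use the classical mixture over random signs \citep{IS}. The information in each return depends on earlier returns, so we bound the divergence sequentially.

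Let $\chi$ be the tensor product of $d$ copies of a smooth function supported in $(0,1)$ with integral zero and unit $L^2$ norm. In this proof, let $h$ be the smallest power of $1/2$ with $h^s\ge C_1\delta_n$. Let $\chi_i$, $i\le h^{-d}$, be $\chi$ with its argument rescaled to the $i$th dyadic cube of side $h$. For signs $\omega_i=\pm1$, put
\[
m_\omega=m_*+\delta_n\sum_i\omega_i\chi_i .
\]
For large $C_1$ and $n$, $m_\omega\in\mathcal H$ and $\Delta_\ell(m_\omega)=\delta_n$ for every $\ell$. Let $P_*$ be the law of the data under $m_*$, and let $\bar P$ be their law when the signs are independent and uniform.

Put $I_t=(\valpha^T\vU_t+m_*)^{-2}$. Then $E_*\sum_{t\le n}I_t\le CN_n$, by Lemma~\ref{lem.size}a) under C4(a) and trivially under C4(b). Fix $M>0$, and let $T$ be the largest $t\le n$ with $\sum_{u\le t}I_u\le MN_n$. This is a stopping time for the data, because $I_{t+1}$ is known at time $t$. Moreover, $P_*(T<n)\le C/M$.

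The conditional law of $\vx_t$ given the past data does not depend on $m$. Each remaining factor of the likelihood involves only one sign. Under $\bar P$, the signs are therefore independent given the data up to time $t$. Denote their posterior means by $\mu_{it}$.

Suppose that $\vx_t$ lies in cube $i$, and write $\mu=\mu_{i,t-1}$, $y=\delta_n\chi_i(\vx_t)I_t^{1/2}$ and $f_\pm=f_{1\pm y}$. The conditional density of $I_t^{1/4}\epsilon_t$ is $f$ under $P_*$, and is $\tilde f=\{(1+\mu)f_++(1-\mu)f_-\}/2$ under $\bar P$. By C5,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\tilde f\|f)\le\int(\tilde f-f)^2/f\le C(\mu^2y^2+y^4).
\end{equation}
Bayes' formula gives $\mu_{it}-\mu=(1-\mu^2)(f_+-f_-)/(2\tilde f)$. Since $4\tilde f\ge(1-\mu^2)(f_++f_-)$, the conditional variance of this increment is at most
\[
\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\sum_\pm\int\frac{(f_\pm-f)^2}{f}\le Cy^2 .
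\]
Hence $S_t=\sum_i\mu_{it}^2$ is a $\bar P$-submartingale with $S_0=0$ and $\bar ES_T\le C\delta_n^2MN_n$. The variable $I_t1\{t\le T\}$ is known at time $t-1$, so optional sampling gives
\[
\bar E\sum_{t\le T}I_tS_{t-1}\le\bar E\Big(S_T\sum_{t\le T}I_t\Big)\le C\delta_n^2M^2N_n^2 .
\]

By C5, $\vx_t$ falls in any given cube with conditional probability at most $Ch^d$. The chain rule and \eqref{eq:kl} bound the divergence of $\bar P$ from $P_*$, for the data stopped at $T$, by
\[
C\,\bar E\sum_{t\le T}I_t\big(\delta_n^2h^dS_{t-1}+\delta_n^4\big)\le C\big(M^2N_n^2\delta_n^{4+d/s}+MN_n\delta_n^4\big).
\]
Both terms tend to zero, because $\delta_n=o(\rho_n)$ and $s>d/4$. Pinsker's inequality, applied to $\psi_n1\{T=n\}+1\{T<n\}$, gives
\[
\bar E\psi_n\le E_*\psi_n+C/M+o(1).
\]
Since $M$ is arbitrary, part 1 follows.

\medskip\noindent\emph{Part 2.} Here C4(a) holds. The ratio $y_t$ of the values of $\sigma_t^2$ computed with $m$ and with $m'$ stays in a compact subset of $(0,\infty)$, and $|y_t-1|\le C/(1+|\vU_t|)$. By C5, $\mathrm{KL}(f_{y_t}\|f)\le C(y_t-1)^2$. The chain rule and Lemma~\ref{lem.size}a) give $\mathrm{KL}(P_m\|P_{m'})\le CN_n$. The result follows from the Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy}, which states that
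\[
E_m\psi_n+E_{m'}(1-\psi_n)\ge\tfrac12\exp\{-\mathrm{KL}(P_m\|P_{m'})\}.\qedhere
\]
\end{proof}

\end{document}
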